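# Minimax estimation in replicated point process models under a variance bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax $L^2$-risk for estimating a regression function from $n$ independent copies of a marked point process whose dependence is restricted only by a variance bound at noise level $v$. For neural nets on a cube in $\mathbb R^k$ with bounded sum of outer weights, the risk is of order $v^{n/(n+k)}$ if $n\le k$. It exceeds the Poisson rate by the factor $(\log 1/v)^{1/(2k+1)}$ if $n=k+1$, and it equals the Poisson rate if $n\ge k+2$. For the intensity of an unmarked process, $k+2$ copies are again necessary and sufficient for the Poisson rate. For fixed $n$, every estimator which pools the copies has maximal risk at least of order $v^{1/(k+1)}$. We also obtain the exact rates for Besov classes and distribution-free bounds for classes generated by a VC-class.

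**Keywords:** point process models, replications, minimax rates, intensity function, neural nets, VC-classes

## 1 Introduction

This paper asks whether the rates which nonlinear estimators achieve for Poisson processes remain attainable when the dependence between the points is unknown. The main result shows that the answer depends on the number of independent replications, and it gives the exact rate for each number.

Döhler and Rüschendorf (2003) proved consistency of sieved least squares and maximum likelihood estimators for replicated point processes. Their sieves are generated by a VC-class and include neural nets. Their processes consist of a random number of iid points. We drop the independence of the points and keep only a bound on variances.

Let $Q=[-1,1]^k$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. We observe iid copies $\Phi_1,\dots,\Phi_n$ of a finite point process $\Phi=\sum_{j=1}^N\varepsilon_{(X_j,Y_j)}$ on $Q\times\mathbb R$. For a known $\lambda>0$ put
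$$Z(g)=\frac1\lambda\sum_{j=1}^N Y_j\,g(X_j),$$
and define $Z_i$ from $\Phi_i$ in the same way.

**Condition V)** For all bounded measurable $g$:

1) $EZ(g)=\langle f,g\rangle$,

2) $\operatorname{Var}Z(g)\le v\|g\|^2$.

The aim is to estimate $f$ when $v$ is small. If the $X_j$ have constant intensity $\lambda$, then $f$ is the regression function. If $Y_j\equiv1$, then $\lambda f$ is the intensity function.

Part 2) holds with $v=O(1/\lambda)$ for random sampling processes with uniform design, bounded $E(Y^2\mid X)$ and $\operatorname{Var}N=O(EN)$. It also holds with $v=O(1/\lambda)$ for unmarked processes with bounded $f$ whose covariance density $c$ satisfies $\sup_x\int|c(x,y)|\,dy=O(\lambda)$. This is the usual short range assumption of spatial statistics, after rescaling the window to $Q$. It covers determinantal processes with Hermitian kernels and the common cluster processes.

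For Poisson processes, risk bounds for nonlinear estimators were given by Reynaud-Bouret (2003), by Birgé (2007), who also treats neural nets, and for deep nets by Yara and Terada (2026). For dependent processes it is customary to retain the Poisson estimator and to control it through moments; see Waagepetersen (2007) for parametric models and Biscio and Lavancier (2025) for random forests. Francisci and Vidyashankar (2024) prove uniform limit theorems over VC-classes as $n\to\infty$. To our knowledge, the minimax risk under Condition V) has not been determined for classes on which linear estimators are suboptimal.

The closest earlier results concern independent errors with few moments, where large errors can imitate a sparse signal. See Averkamp and Houdré (2005), Han and Wellner (2019), and Comminges, Collier, Ndaoud, and Tsybakov (2021). Our lower bounds use this idea, but the imitation has to succeed in all replications at once. For the upper bounds, $n-1$ replications select coefficients and the last one estimates them. This is related to sample splitting (Wasserman and Roeder (2009)) and to the median of means (see Lugosi and Mendelson (2019)). We require unanimity rather than a majority.

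Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing with limits $0$ and $1$, and fix $\beta\ge2$. The neural net class $\mathcal N$ is the $L^2$-closure of
$$\Big\{x\mapsto\sum_{i=1}^Kc_i\sigma(a_i\cdot x+b_i);\ K\in\mathbb N,\ a_i\in\mathbb R^k,\ b_i\in\mathbb R,\ \sum|c_i|\le\beta\Big\}.\tag{1.1}$$
Each unit is a.e. a mixture of indicators of half-spaces, and each such indicator is a limit of units. Hence $\mathcal N$ does not depend on $\sigma$, and we may take $\sigma=1_{[0,\infty)}$.

For a class $\mathcal F$ define
$$R_n(\mathcal F,v)=\sup_{\lambda>0}\ \inf_{\widehat f}\ \sup_\Phi E\|\widehat f-f\|^2,$$
where the inner supremum is over all processes satisfying Condition V) with $f\in\mathcal F$. Let $R_n^+(\mathcal F,v)$ be the minimax risk in the intensity problem, where $Y_j\equiv1$ and $\lambda=3/v$. Thus $R_n^+\le R_n$. Let $\overline R{}_n^+$ be defined like $R_n^+$, but with estimators depending only on the pooled process $\sum_i\Phi_i$.

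The constants in $\lesssim$ and $\asymp$ depend on $k$, on the class and, unless stated otherwise, on $n$. Rate statements are for sufficiently small $v$.

## 2 Minimax rates for neural net classes

We first state the main result and then prove the general lower bound on which it rests.

**Theorem 2.1 (Minimax risk with $n$ replications)** *With constants depending only on $k$ and $\beta$,*
$$R_n(\mathcal N,v)\asymp\rho_n(v):=\begin{cases}v^{\,n/(n+k)}&\text{if }n\le k,\\[2pt] \big(v^{k+1}\log(1/v)\big)^{1/(2k+1)}&\text{if }n=k+1,\\[2pt] (v/n)^{(k+1)/(2k+1)}&\text{if }n\ge k+2.\end{cases}$$

The last exponent is the one for independent observations (cp. Candès (2003) and the entropy bounds of Siegel and Xu (2024)). It exceeds $1/2$ in every dimension. With one replication the exponent is only $1/(k+1)$. In the plane, one, two, three and four replications give the rates $v^{1/3}$, $v^{1/2}$, $v^{3/5}(\log 1/v)^{1/5}$ and $v^{3/5}$.

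For the lower bounds let $e_1,\dots,e_L$ be bounded functions such that
$$B^{-1}\sum c_l^2\le\Big\|\sum c_le_l\Big\|^2\le B\sum c_l^2\qquad\text{for all }c\in\mathbb R^L.\tag{2.1}$$
Choose $a_l>0$ with $q_l:=v/(3Ba_l^2)\le1$, and put $p_l:=(q_l/2)^n$. Let $\theta_l$ and $\xi_{il}$, $i\le n$, $l\le L$, be independent with
$$P(\theta_l=a_l)=p_l,\qquad P(\xi_{il}=a_l)=P(\xi_{il}=-a_l)=q_l/2,$$
and equal to $0$ otherwise. Define
$$f_\theta=1+\sum_l\theta_le_l,\qquad \eta_i=\sum_{l:\,\theta_l=0}\xi_{il}e_l .$$

Let $G_l$ be the event that $f_\theta\in\mathcal F$ for both possible values of $\theta_l$, the other variables being kept fixed. Let $G_l^+$ be the event that in addition $\|f_\theta-1\|_\infty\le\frac12$ and $\max_i\|\eta_i\|_\infty\le\frac12$ for all possible values of $\theta_l,\xi_{1l},\dots,\xi_{nl}$. Both events depend only on the variables with index different from $l$.

**Theorem 2.2 (Decoy method)**

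*a)* $\displaystyle R_n(\mathcal F,v)\ge\frac1{4B}\sum_la_l^2p_lP(G_l)$.

*b)* $\displaystyle R_n^+(\mathcal F,v)\ge\frac1{4B}\sum_la_l^2p_lP(G_l^+)$. *This holds even for Cox processes with random intensity at most $2\lambda$.*

*c) The bound in b) holds for $\overline R{}_n^+$ if the nonzero values of $\xi_{il}$ are changed to $\pm na_l$, with $q_l=v/(3Bn^2a_l^2)$ and $p_l=\frac12q_l(1-q_l)^{n-1}$.*

**Proof:** In the first step we construct the processes. Given $\theta$, the fields $\eta_i$ are iid and symmetric. By the dual form of the upper bound in (2.1),
$$E\big(\langle\eta_i,g\rangle^2\mid\theta\big)\le\frac v{3B}\sum_l\langle e_l,g\rangle^2\le\frac v3\|g\|^2.\tag{2.2}$$

For a) let $\Theta=\{\theta;\ f_\theta\in\mathcal F\}$. Let the locations of $\Phi_i$ form an independent Poisson process of intensity $\lambda$, and give a point $x$ the mark $(f_\theta+\eta_i)(x)$. Then $EZ_i(g)=\langle f_\theta,g\rangle$ and
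$$\operatorname{Var}Z_i(g)\le\frac v3\|g\|^2+\frac1\lambda E\int g^2(f_\theta+\eta_i)^2 .$$
The fields are uniformly bounded, so Condition V) holds for all $\theta\in\Theta$ if $\lambda$ is large.

For b) and c) require also $\|f_\theta-1\|_\infty\le\frac12$ in the definition of $\Theta$. Let $\Phi_i$ be the Cox process with random intensity
$$\lambda\big(f_\theta+\eta_i1_{\{\|\eta_i\|_\infty\le1/2\}}\big),\qquad\lambda=3/v.$$
By symmetry its intensity is $\lambda f_\theta$. By (2.2), $\operatorname{Var}Z_i(g)\le(\frac3{2\lambda}+\frac v3)\|g\|^2\le v\|g\|^2$.

In the second step we bound the risk. Let $\sum\widehat\theta_le_l$ be the projection of $\widehat f-1$ on the span of the $e_l$. By (2.1) the maximal risk in a) is at least
$$E\,1_{\{\theta\in\Theta\}}\|\widehat f-f_\theta\|^2\ge B^{-1}\sum_lE\,1_{G_l}(\widehat\theta_l-\theta_l)^2 .$$
Condition on the variables with index different from $l$, and suppose that $G_l$ occurs. The events
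$$\{\theta_l=a_l\}\qquad\text{and}\qquad\{\theta_l=0,\ \xi_{1l}=\dots=\xi_{nl}=a_l\}$$
each have probability at least $p_l/2$. They produce the same fields $f_\theta+\eta_i$ and hence the same distribution of the data. Since $x^2+(x-a_l)^2\ge a_l^2/2$, the conditional risk of $\widehat\theta_l$ is at least $a_l^2p_l/4$. This proves a). On $G_l^+$ no truncation occurs, and b) follows in the same way.

For c) replace the second event by $\{\theta_l=0,\ \xi_{1l}=na_l,\ \xi_{il}=0\text{ for }i>1\}$. Both events then give the same sum $\sum_i(f_\theta+\eta_i)$, which determines the distribution of the pooled process. □

## 3 Risk bounds by screening of ridgelet coefficients

The upper bounds in this section use only that the $Z_i$ are independent and satisfy Condition V). For $\tau>0$ define
$$T_\tau(z_1,\dots,z_n)=z_n\,1_{\{|z_i|>\tau\text{ for all }i<n\}}.$$

**Lemma 3.1** *Let $z_1,\dots,z_n$ be independent with mean $\theta$ and variance at most $v$. Then*
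$$E(T_\tau-\theta)^2\lesssim\min(\theta^2,\tau^2)+v\min(1,v/\tau^2)^{n-1}.$$
*If $\tau^2\ge v$, the last term may be replaced by $v\prod_{i<n}P(|z_i-\theta|>\tau/2)$.*

**Proof:** Let $S$ be the event in the indicator. By independence, the risk is at most $vP(S)+\theta^2P(S^c)$. If $|\theta|\ge2\tau$, Chebyshev's inequality gives $\theta^2P(S^c)\le4nv$. Thus in all cases
$$\theta^2P(S^c)\le\min(\theta^2,4\tau^2+4nv).$$
This settles the case $\tau^2<v$.

Let $\tau^2\ge v$. If $|\theta|>\tau/2$, then $v\le4\min(\theta^2,\tau^2)$. Otherwise $P(S)\le\prod_{i<n}P(|z_i-\theta|>\tau/2)\le(4v/\tau^2)^{n-1}$. □

We apply $T_\tau$ to a version of the ridgelet transform of Candès (2001, 2003), who proved that half-spaces have sparse ridgelet coefficients. We need a form of this fact which can be summed over all scales, so we give the proofs.

Fix a nonnegative $\varphi_0\in C_c^\infty(-1,1)$, $\varphi_0\ne0$, and let $\varphi=\varphi_0^{(2k)}$. For $z=(u,b)$ in $\mathcal Z=S^{k-1}\times[-\sqrt k-1,\sqrt k+1]$ put
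$$\psi_{0,z}(x)=\varphi_0(u\cdot x-b),\qquad\psi_{j,z}(x)=2^{j/2}\varphi\big(2^j(u\cdot x-b)\big),\quad j\ge1 .$$
Let $\nu_j=2^{jk}\,du\,db$. Then $\|\psi_{j,z}\|\lesssim1$ and $\nu_j(\mathcal Z)\lesssim2^{jk}$.

**Lemma 3.2** *For $F\in L^2(Q)$ we have $\sum_{j\ge0}\int\langle F,\psi_{j,z}\rangle^2\,d\nu_j(z)\asymp\|F\|^2$.*

**Proof:** Extend $F$ by zero and denote Fourier transforms by a tilde. By Plancherel's theorem in $b$, the term with $j\ge1$ is a fixed multiple of
$$2^{j(k-1)}\int\!\!\int|\widetilde F(tu)|^2\,|\widetilde\varphi(2^{-j}t)|^2\,dt\,du .$$
For $j=0$ the same holds with $\varphi_0$. Now $|\widetilde\varphi_0|$ is bounded below on $[-1,1]$, and $|\widetilde\varphi(t)|=|t|^{2k}|\widetilde\varphi_0(t)|$. So the total weight of $|\widetilde F(tu)|^2$ is $\gtrsim|t|^{k-1}$, and the weight coming from $j\ge1$ is $\lesssim|t|^{k-1}$. The term $j=0$ is $\lesssim\|F\|^2$ by the Cauchy–Schwarz inequality. Polar coordinates give the assertion. □

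Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the interior of $Q$ and equal to $1$ on $\frac12Q$. Write $\theta_j(z)=\langle\chi f,\psi_{j,z}\rangle$.

**Lemma 3.3 (Sparsity across scales)** *For $f\in\mathcal N$ and $r>0$,*
$$\sum_{j\ge0}\int\min\big(\theta_j^2,r^22^j\big)\,d\nu_j\lesssim r .$$

**Proof:** For $z=(u,b)$ and $y=(a,t)$ in $\mathcal Z$ define the pseudometric and the kernel
$$D(z,y)=\min_{s=\pm1}\big(|u-sa|+|b-st|\big),\qquad K_j(z,y)=\big(1+2^jD(z,y)\big)^{-2k}.$$
Let $H_y=1_{\{a\cdot x\ge t\}}$. In the first step we show
$$|\langle\chi H_y,\psi_{j,z}\rangle|\lesssim2^{-j/2}K_j(z,y).\tag{3.1}$$
The left side is always $\lesssim2^{-j/2}$, which suffices for $j=0$.

Let $j\ge1$. Choose $s$ with $s\,u\cdot a\ge0$ and put $\delta=|u-sa|$. If $\delta>0$, there is a unit vector $e\perp a$ with $e\cdot u\ge\delta/\sqrt2$. Since $H_y$ is constant in direction $e$, we may integrate by parts $2k$ times in this direction. So in all cases the left side of (3.1) is $\lesssim2^{-j/2}(1+2^j\delta)^{-2k}$. This gives (3.1) if $|b-st|\le\sqrt k\,\delta+2^{-j}$.

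In the remaining case $H_y$ is constant on $Q\cap\{|u\cdot x-b|\le2^{-j}\}$. Integration by parts in direction $u$ then gives the bound $2^{-j/2}2^{-2kj}$. This implies (3.1), because $D$ is bounded.

In the next step we sum over the scales. By Fatou's lemma we may assume $f=\sum c_iH_{y_i}\neq0$. Put $m=\sum|c_i|\varepsilon_{y_i}$ and $m_j(z)=\int K_j(z,y)\,dm(y)$, and let $\omega(x)=\min(x,1/x)^{1/4}$. From (3.1),
$$\min\big(\theta_j(z)^2,r^22^j\big)\lesssim2^{-j}\min\big(m_j(z)^2,r^24^j\big)\le r\,m_j(z)\,\omega\Big(\frac{m_j(z)}{r2^j}\Big).$$
The triangle inequality gives $K_j(z,y)\le m_j(z)/m_j(y)\le K_j(z,y)^{-1}$. Hence the right side is at most
$$r\int K_j(z,y)^{3/4}\,\omega\Big(\frac{m_j(y)}{r2^j}\Big)\,dm(y).$$
A $D$-ball of radius $t$ has $\nu_j$-measure $\lesssim(2^jt)^k$, so $\int K_j(z,y)^{3/4}\,d\nu_j(z)\lesssim1$. The sum in the lemma is therefore
$$\lesssim r\int\sum_j\omega\Big(\frac{m_j(y)}{r2^j}\Big)\,dm(y).$$
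Since $m_j(y)$ is nonincreasing in $j$, the argument of $\omega$ is at least halved at each step. The inner sum is thus bounded by an absolute constant. Finally, $m$ has mass at most $\beta$. □

**Proposition 3.4** *Let $0<r\le1$ and $J=\lceil\log_2(1/r)\rceil$. There is an estimator $\widehat F$ such that for $f\in\mathcal N$*
$$E\|\widehat F-\chi f\|^2\lesssim r+\sum_{j=0}^Jv\,2^{jk}\min\Big(1,\frac v{r^22^j}\Big)^{n-1}.\tag{3.2}$$

**Proof:** With $\tau_j=r2^{j/2}$ put
$$\widehat\theta_j(z)=T_{\tau_j}\big(Z_1(\chi\psi_{j,z}),\dots,Z_n(\chi\psi_{j,z})\big)\quad\text{for }j\le J,$$
and $\widehat\theta_j=0$ for $j>J$. By Lemma 3.2 the coefficient map has a bounded left inverse. Applying it to $(\widehat\theta_j)$ gives $\widehat F$ with
$$\|\widehat F-\chi f\|^2\lesssim\sum_j\int(\widehat\theta_j-\theta_j)^2\,d\nu_j .$$
For $j\le J$ we use Lemma 3.1. For $j>J$ we have $\theta_j^2\lesssim2^{-j}\le\tau_j^2$, so $\theta_j^2\lesssim\min(\theta_j^2,\tau_j^2)$. Now (3.2) follows from Lemma 3.3. □

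To apply Theorem 2.2 we need many almost orthogonal ridge functions. At a single scale such systems were constructed by Siegel and Xu (2024). The case $n=k+1$ requires many scales together.

**Lemma 3.5** *There are $A\in\mathbb N$, $B<\infty$ and sets $\mathcal Z_j\subset\mathcal Z$ with $|\mathcal Z_j|\asymp2^{jk}$, for $j=A,2A,\dots$, such that every finite subfamily of $\{\psi_{j,z};\ z\in\mathcal Z_j,\ j\in A\mathbb N\}$ satisfies (2.1).*

**Proof:** Let $A\ge3$. Let $U_j$ be a maximal set of directions whose pairwise angles $\alpha$ satisfy $\sin\alpha\ge A2^{-j}$. For $k=1$ take $U_j=\{1\}$. Put
$$\mathcal Z_j=U_j\times\big(2^{1-j}\mathbb Z\cap[-\tfrac14,\tfrac14]\big).$$
Let $\chi'$ be either $\chi$ or a fixed smooth compactly supported majorant of $1_Q$. The following constants do not depend on $A$.

For fixed $(j,u)$, the terms of $F=\sum_bc_b\psi_{j,(u,b)}$ live on disjoint slabs. Hence $\int\chi'F^2\asymp|c|^2$.

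Let $F'$, with coefficients $c'$, belong to another pair $(j',u')$ with $j'\le j$, and let $\alpha$ be the angle between $u$ and $u'$. Integrate by parts $2k$ times, either along the component of $u$ orthogonal to $u'$ or along $u$. This gives
$$\Big|\int\chi'FF'\Big|\lesssim|c|\,|c'|\,\max\big(2^j\sin\alpha,\,2^{j-j'}\big)^{-2k}.$$

For $j=j'$ the last factor has sum $\lesssim A^{-2k}$ over $u'\ne u$, since the sphere has dimension $k-1$. For $j>j'$ the factor is at most $2^{-(j-j')k}\max(1,2^j\sin\alpha)^{-k}$. Its sum over $u\in U_j$, or over $u'\in U_{j'}$, is $\lesssim2^{-(j-j')k}$.

So all off-diagonal row sums are $\lesssim A^{-2k}+2^{-Ak}$, and for large $A$ the diagonal dominates. The two choices of $\chi'$ give the two inequalities in (2.1). □

**Proof of Theorem 2.1:** *Upper bound.* Let $n\le k+2$. Up to a constant, the sum in (3.2) is at most
$$v^nr^{1-n-k}\ \ (n\le k),\qquad v^{k+1}r^{-2k}(J+1)\ \ (n=k+1),\qquad v^{k+1}r^{-2k}\ \ (n=k+2).$$
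The choice $r=\rho_n(v)$ gives risk $\lesssim\rho_n(v)$ on $\frac12Q$.

To reach the boundary, cover $(-1,1)$ by the intervals with centres $\operatorname{sign}(i)(1-3^{-|i|})$ and lengths $3^{-|i|}$, $i\in\mathbb Z$. Their doubles lie in $[-1,1]$. A product of $k$ such intervals is therefore the image of $\frac12Q$ under an affine map of $Q$ into $Q$, with determinant $V=3^{-\sum|i_h|}$.

Pull $Z_i$ back by this map and divide by $V$. Then Condition V) holds with $v/V$ in place of $v$, and the pulled back function lies in $\mathcal N$. Use the estimator above if $v/V$ is small, and the estimator $0$ otherwise. If $\gamma<1$ denotes the exponent of $v$ in $\rho_n$, the risk on the box is $\lesssim V^{1-\gamma}\rho_n(v)$. These bounds are summable over the boxes.

For $n>k+2$ average the $Z_i$ within $k+2$ groups of size $\lfloor n/(k+2)\rfloor$. The averages satisfy Condition V) at level $2(k+2)v/n$.

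*Lower bound for $n\le k+1$.* The function $\psi_{j,z}$ is an integral of half-space indicators with respect to a signed measure of total variation $2^{j/2}\|\varphi'\|_1$. Apply Theorem 2.2 to the functions of Lemma 3.5 on a finite set $\mathcal J\subset A\mathbb N$ of levels. For an index $l$ at level $j$ put
$$a_l=r2^{j/2},\qquad w_l=\|\varphi'\|_1\,r2^j .$$
If $\sum_{l:\,\theta_l\ne0}w_l\le\frac12$, then $f_\theta\in\mathcal N$ and $\|f_\theta-1\|_\infty\le\frac12$. The expectation of this sum is
$$W:=\sum_lw_lp_l\asymp v^nr^{1-2n}\sum_{j\in\mathcal J}2^{j(k+1-n)},\qquad\text{and}\qquad\sum_la_l^2p_l\asymp rW.\tag{3.3}$$
Suppose that
$$q_l\le1,\qquad w_l\le\tfrac14,\qquad 1\lesssim W\le\tfrac1{16}.\tag{3.4}$$
Then Markov's inequality gives $P(G_l)\ge\frac34$, and hence $R_n\gtrsim r$.

For $n\le k$ take a single level $j$ and $r=c_02^{-j}$, with $c_0$ so small that $w_l\le\frac14$. Then $W\asymp v^n2^{j(n+k)}$. The largest $j\in A\mathbb N$ with $W\le\frac1{16}$ gives $r\asymp v^{n/(n+k)}$ and $q_l\asymp v2^j\to0$. So (3.4) holds.

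For $n=k+1$ fix $\frac1{2k+1}<\alpha_1<\alpha_2<\frac1{2k}$ and take
$$\mathcal J=\{j\in A\mathbb N;\ v^{-\alpha_1}\le2^j\le v^{-\alpha_2}\}.\tag{3.5}$$
Then $W\asymp v^{k+1}r^{-2k-1}\log(1/v)$. Put $r=C\rho_n(v)$ with $C$ large. Both $q_l\asymp v/(r^22^j)$ and $w_l\asymp r2^j$ are bounded by a positive power of $v$, so (3.4) holds again.

*Lower bound for all $n$ by Poisson processes.* Take one level $j$ and $a^2=v/(12Bn)$. Consider Poisson processes with intensities $\lambda f_\theta$, where $\theta\in\{0,a\}^{\mathcal Z_j}$ and $\lambda=3/v$. Let $j\in A\mathbb N$ be maximal with $|\mathcal Z_j|\,a2^{j/2}\|\varphi'\|_1\le\frac12$. Then $2^j\asymp(n/v)^{1/(2k+1)}$, all $f_\theta$ lie in $\mathcal N$, and Condition V) holds.

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler distance of the samples is at most
$$n\lambda\int\frac{(f_\theta-f_{\theta'})^2}{f_{\theta'}}\le2Bn\lambda a^2=\frac12 .$$
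Assouad's lemma (Tsybakov (2009, Theorem 2.12)) bounds the maximal expected number of wrongly estimated coordinates below by a constant times $|\mathcal Z_j|$. With (2.1) we obtain, uniformly in $n$,
$$R_n\ge R_n^+\gtrsim|\mathcal Z_j|\,a^2\asymp(v/n)^{(k+1)/(2k+1)}.\tag{3.6}$$
□

**Remark 3.6** *The estimator uses knowledge of $v$, and no adaptivity is claimed. For $2\le n\le k$ the least favourable processes above may have marks of large variance and $\lambda$ much larger than $1/v$. An unmarked process is a positive measure, which restricts the possible noise. This case therefore needs a separate treatment.*

## 4 Estimation of the intensity function

Throughout this section $Y_j\equiv1$ and $\lambda=3/v$. We call a Cox process *bounded* if its random intensity $\lambda\Lambda$ satisfies $\Lambda\le\beta$. Put
$$\kappa_n=\frac{(k+1)(n-1)}{k(2n-1)} .$$
For $2\le n\le k$ we have $\frac13<\kappa_n<\frac{k+1}{2k+1}$.

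**Theorem 4.1 (Intensities in neural net classes)** *Consider processes satisfying Condition V) with $f\in\mathcal N$.*

*a) Over Poisson processes the minimax risk is of order $(v/n)^{(k+1)/(2k+1)}$ for every $n\ge1$.*

*b) $R_n^+(\mathcal N,v)\asymp\rho_n(v)$ for $n=1$ and for all $n\ge k+1$.*

*c) For $2\le n\le k$ the minimax risk over bounded Cox processes is $v^{\kappa_n+o(1)}$. In particular, $v^{\kappa_n+o(1)}\le R_n^+(\mathcal N,v)\lesssim v^{n/(n+k)}$.*

*d) $\overline R{}_n^+(\mathcal N,v)\asymp v^{1/(k+1)}$ for every fixed $n$.*

*Consequently, the Poisson rate is attainable under Condition V) if and only if $n\ge k+2$.*

The Poisson likelihood and the least squares criterion depend only on the pooled process. So the lower bound in d) applies to the corresponding estimators for every choice of sieve or penalty. By c), two replications which are kept apart already give a dimension-free exponent for bounded Cox processes.

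**Proof:** a) The lower bound is (3.6). For the upper bound, split the pooled process at random into $k+2$ independent Poisson processes and apply Theorem 2.1.

d) The upper bound is the case $n=1$ of Theorem 2.1, applied to the average of the $Z_i$. For the lower bound use Theorem 2.2 c) with one level $j$ and $r=c_02^{-j}$, where $c_0$ is so small that $nw_l\le\frac14$. As long as $q_l\asymp v2^j$ is small, we have $p_l\ge q_l/4$ and $W\asymp v2^{j(k+1)}$. Choose $2^j\asymp v^{-1/(k+1)}$ such that $1\lesssim W\le1/(64n^2)$. Then
$$E\sum_{i,l}\|\xi_{il}e_l\|_\infty\le n^2\sum_lw_lq_l\le\tfrac1{16}.$$
Markov's inequality gives $P(G_l^+)\ge\frac12$. Hence $\overline R{}_n^+\gtrsim rW\asymp v^{1/(k+1)}$.

b) The upper bounds follow from Theorem 2.1. The lower bound is d) for $n=1$ and (3.6) for $n\ge k+2$.

For $n=k+1$ we use the following observation. Suppose that (3.4) holds and that for some $c>0$
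$$r2^j\lesssim v^c\quad\text{and}\quad v2^{jk}\lesssim v^c\qquad\text{for all }j\in\mathcal J.\tag{4.1}$$
Given $\theta$, the value $\eta_i(x)$ with the $l$-th term removed is a sum of independent centred terms of size $\lesssim v^c$. The point $x$ lies in at most one slab for each pair $(j,u)$. So the variance is $\lesssim v\sum_{j\in\mathcal J}2^{jk}\lesssim v^c$. By Bernstein's inequality, the sum exceeds $\frac18$ in absolute value with probability at most $2\exp(-c'v^{-c})$.

The Lipschitz constant of this field is bounded by a power of $1/v$. A union bound over a grid shows that, with probability tending to one, its supremum norm is at most $\frac14$ for all $i$. Thus $P(G_l^+)\ge\frac12$, and Theorem 2.2 b) gives a risk $\gtrsim r$ over bounded Cox processes. The choice (3.5) satisfies (4.1), which proves b).

c) For the lower bound fix $\frac1{2k+1}<\alpha<\frac1k$. Take one level with $2^j\asymp v^{-\alpha}$ and
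$$r=Cv^{(n-\alpha(k+1-n))/(2n-1)}$$
with $C$ large. Then $1\lesssim W\le\frac1{16}$ by (3.3), and
$$q_l\asymp v^{(\alpha(2k+1)-1)/(2n-1)},\qquad r2^j\asymp v^{(n-\alpha(n+k))/(2n-1)},\qquad v2^{jk}\asymp v^{1-\alpha k}.$$
All three exponents are positive, since $1/k\le n/(n+k)$ for $2\le n\le k$. So (3.4) and (4.1) hold, and the risk is $\gtrsim r$. As $\alpha\uparrow1/k$, the exponent of $r$ tends to $\kappa_n$.

For the upper bound use the estimator of Proposition 3.4 with $r=v^{\kappa_n}$. Define the real number $j_*$ by $2^{j_*k}=1/v$. The levels $j\le j_*$ contribute to the sum in (3.2) at most a constant times
$$(v/\tau_{j_*}^2)^{n-1}=r .$$

Let $j_*<j\le J$. Then $\tau_j^2/v$ and $r/v$ are at least $v^{-c}$ for some $c>0$. Write
$$Z(\chi\psi_{j,z})-\theta_j(z)=\langle\chi(\Lambda-f),\psi_{j,z}\rangle+\pi_{j,z}.$$
Given $\Lambda$, the term $\pi_{j,z}$ is a centred Poisson integral with variance $\lesssim v$ and jumps $\lesssim v2^{j/2}$. By Bernstein's inequality, $P(|\pi_{j,z}|>\tau_j/4)\le2\exp(-c'v^{-c})$. For the first term use Chebyshev's inequality and Lemma 3.2. Together these give
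$$\int P\big(|Z(\chi\psi_{j,z})-\theta_j(z)|>\tau_j/2\big)\,d\nu_j(z)\lesssim\tau_j^{-2}.$$
Use this for one factor in the second form of Lemma 3.1, and Chebyshev's inequality for the other $n-2$ factors. The $j$-th term of (3.2) may then be replaced by $(v/\tau_j^2)^{n-1}$, and these terms have sum $\lesssim r$. The passage from $\frac12Q$ to $Q$ is as before, since the pulled back processes are again bounded Cox processes. □

For spatially localized bases positivity is no obstacle, and the rate can be determined for every $n$. Let $(e_{jl})$ be an orthonormal wavelet basis of $L^2(Q)$ with $\asymp2^{jk}$ elements at level $j$ and $\sum_l|e_{jl}|\lesssim2^{jk/2}$. Periodized Daubechies wavelets are an example. For $1\le p<2$ and $s>k/p$ put $s'=s-k(\frac1p-\frac12)$. Consider the Besov body of type $B^s_{p,\infty}$,
$$\mathcal B=\Big\{1+\sum\theta_{jl}e_{jl};\ \sum_l|\theta_{jl}|^p\le2^{-js'p}\text{ for all }j\Big\}.$$
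In Gaussian white noise, linear estimators attain the rate belonging to smoothness $s'$, and thresholding attains the rate belonging to $s$ (Donoho and Johnstone (1998)). Under Condition V), each replication adds $s'$ to the effective smoothness until $s$ is reached.

**Theorem 4.2 (Besov classes)** *Let $n$ be fixed and $s_n=\min(ns',s)$. Then*
$$R_n^+(\mathcal B,v)\asymp R_n(\mathcal B,v)\asymp\begin{cases}v^{2s_n/(2s_n+k)}&\text{if }ns'\ne s,\\ v^{2s/(2s+k)}\log(1/v)&\text{if }ns'=s.\end{cases}$$

**Proof:** For real $j$ define $\tau_j$ and $c_j$ by
$$\tau_j^{2n-p}=v^n2^{j(k+s'p)},\qquad c_j=2^{-js'p}\tau_j^{2-p}=v^n2^{jk}\tau_j^{2-2n}.$$
Let $2^{j_0}=v^{-1/(2s+k)}$ and $2^{j_1}=v^{-n/(2ns'+k)}$. Then $j_1-j_0\asymp\log(1/v)$ and
$$\tau_{j_0}^2=v,\qquad\tau_{j_1}=2^{-j_1s'},\qquad c_{j_0}=v^{2s/(2s+k)},\qquad c_{j_1}=v^{2ns'/(2ns'+k)}.$$
The sequence $c_j$ is geometric with ratio $2^{2p(s-ns')/(2n-p)}$. Hence the asserted rate is of the order of $\sum_{j_0\le j\le j_1}c_j$.

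For the upper bound we estimate the coefficients of $f-1$.

- For $j<j_0$ we use a single replication, at total cost $\lesssim v2^{j_0k}=c_{j_0}$.
- For $j_0\le j\le j_1$ we use $T_{\tau_j}$. Since $\min(\theta^2,\tau^2)\le|\theta|^p\tau^{2-p}$, Lemma 3.1 bounds the cost of level $j$ by a constant times $c_j$.
- For $j>j_1$ we use $0$, at total cost $\lesssim2^{-2j_1s'}=c_{j_1}$.

For the lower bound apply Theorem 2.2 b) on the levels $j_0\le j\le j_1-C_2$, with amplitudes $a_j=C_1\tau_j$. Put $w_j=(a_j2^{js'})^p$, and let $S_j$ be $w_j$ times the number of nonzero $\theta_{jl}$. Then $f_\theta\in\mathcal B$ if all $S_j\le1$.

We have $ES_j\asymp C_1^{p-2n}$. Choose $C_1\ge1$ such that $ES_j\le\frac14$, and then $C_2$ such that $\sum_jw_j\le\frac1{16}$. Since $\operatorname{Var}S_j\le w_j/4$, Chebyshev's inequality gives $P(\max_jS_j>\frac12)\le\frac14$.

The supremum norms of $f_\theta-1$ and of $\eta_i$ are always $\lesssim\sum_ja_j2^{jk/2}\lesssim2^{-j_1(s'-k/2)}$. This tends to zero because $s>k/p$. So every event $G_l^+$ has probability at least $\frac34$, and level $j$ contributes $\gtrsim2^{jk}a_j^2(v/a_j^2)^n\asymp c_j$. □

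## 5 Classes generated by a VC-class

For a general generating class no frame is available, but the selection rule can be replaced by a minimum distance criterion. In this section Lebesgue measure on $Q$ is replaced, also in Condition V), by an arbitrary known finite measure $\mu$.

Let $\mathcal F_0$ be a class of functions with values in $[0,1]$ whose covering numbers satisfy
$$N(\varepsilon,\mathcal F_0,L^2(\mu))\le C_0\,\varepsilon^{-2d},\qquad0<\varepsilon\le1.\tag{5.1}$$
By Haussler (1995), (5.1) holds uniformly over probability measures $\mu$ if the subgraphs of $\mathcal F_0$ have VC-dimension at most $d$. This includes radial basis functions with a monotone profile. Let $\mathcal F$ be the closure of $\{\sum c_if_i;\ f_i\in\mathcal F_0,\ \sum|c_i|\le\beta\}$.

**Theorem 5.1 (Distribution-free upper bound)** *With constants depending only on $C_0$, $d$, $\beta$ and $n$,*
$$R_n(\mathcal F,v)\lesssim\begin{cases}v^{n/(n+d)}&\text{if }n<d,\\ v^{1/2}\log(1/v)&\text{if }n=d,\\ v^{(1+\zeta)/(2+\zeta)},\quad\zeta=\frac1d-\frac1n,&\text{if }n>d.\end{cases}$$

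The proof combines the chaining decomposition of convex hulls (cp. Carl (1997)) with the fitting of finitely many linear functionals (cp. Juditsky and Nemirovski (2020)). The new element is the pairing of a maximum and a minimum over the replications in (5.3).

**Proof:** Fix integers $0\le j_0<J$ and $2^{-j}$-nets $\mathcal C_j\subset\mathcal F_0$ with $|\mathcal C_j|\lesssim4^{jd}$. Let $(e_m)$ be an orthonormal basis of the span of $\mathcal C_{j_0}$, and let $\Pi$ be the projection on its orthogonal complement. Link each element of $\mathcal C_j$ to a nearest element of $\mathcal C_{j-1}$. Let $\mathcal G_j$ consist of the images under $\Pi$ of the corresponding differences. Then $|\mathcal G_j|\lesssim4^{jd}$, and $\|g\|\le2^{1-j}$ for $g\in\mathcal G_j$.

By chaining, each $h\in\mathcal F$ admits weights $w$ with
$$\Big\|\Pi h-\sum_{j_0<j\le J}\sum_{g\in\mathcal G_j}w_gg\Big\|\le\beta2^{-J},\qquad\sum_{g\in\mathcal G_j}|w_g|\le\beta\ \text{ for each }j.\tag{5.2}$$
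The pairs $(h,w)$ satisfying (5.2) form a compact set. With $r_i^h(g)=Z_i(g)-\langle h,g\rangle$, let $(\widehat f,\widehat w)$ minimize over this set the criterion
$$\Gamma(h,w)=2\sum_mr_1^h(e_m)^2+\sum_{j_0<j\le J}\Big(\sum_{g\in\mathcal G_j}|w_g|\max_i|r_i^h(g)|+\beta\max_{g\in\mathcal G_j}\min_i|r_i^h(g)|\Big).\tag{5.3}$$

For two admissible pairs put $\Delta=h-h'$. The identity $\langle\Delta,g\rangle=r_i^{h'}(g)-r_i^h(g)$ holds for every $i$. Therefore
$$|\langle\Delta,g\rangle|\le\max_i|r_i^h(g)|+\min_i|r_i^{h'}(g)|,$$
and the same holds with $h$ and $h'$ interchanged. Insert (5.2) into
$$\|\Delta\|^2=\sum_m\langle\Delta,e_m\rangle^2+\langle\Delta,\Pi h\rangle-\langle\Delta,\Pi h'\rangle .$$
Use the first inequality for the weights $w$ and the second for $w'$. This gives
$$\|\Delta\|^2\le\Gamma(h,w)+\Gamma(h',w')+2\beta2^{-J}\|\Delta\|.$$
With fixed weights $w$ for the true $f$, it follows that $\|\widehat f-f\|^2\le4\Gamma(f,w)+4\beta^24^{-J}$.

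For $g\in\mathcal G_j$ we have $E\max_i|r_i^f(g)|\le\sqrt{nv}\,2^{1-j}$. By independence,
$$P\Big(\max_{g\in\mathcal G_j}\min_i|r_i^f(g)|>t\sqrt v\,2^{1-j}\Big)\le|\mathcal G_j|\,t^{-2n}.$$
Integrating this bound yields
$$E\|\widehat f-f\|^2\lesssim v4^{j_0d}+\sqrt v\sum_{j_0<j\le J}2^{j(d/n-1)}+4^{-J}.$$
For $n\le d$ take $j_0=0$ and $4^{-J}\asymp v^{n/(n+d)}$. For $n>d$ take $4^{j_0d}\asymp v^{-1/(2+\zeta)}$ and any $J>j_0$ with $4^{-J}\le v$. □

**Remark 5.2** *Half-spaces satisfy (5.1) with $d=k$ under Lebesgue measure on $Q$. So by Theorem 2.1 the first bound of Theorem 5.1 cannot be improved in general. As $n\to\infty$, the third exponent tends to the Poisson exponent $(d+1)/(2d+1)$.*

*Two questions remain open. We do not know whether a fixed number of replications gives exactly the Poisson exponent for every class satisfying (5.1). For arbitrary unmarked processes with $k\ge3$ and $2\le n\le k$, Theorem 4.1 c) only places the exponent between $n/(n+k)$ and $\kappa_n$. For $k\le2$ all exponents are determined.*

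## References

Averkamp, R. and C. Houdré (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist. 33*, 2164–2193.

Birgé, L. (2007). Model selection for Poisson processes. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes 55, pp. 32–64.

Biscio, C. and F. Lavancier (2025). Nonparametric intensity estimation of spatial point processes by random forests. arXiv:2511.09307.

Candès, E. J. (2001). Ridgelets and the representation of mutilated Sobolev functions. *SIAM J. Math. Anal. 33*, 347–368.

Candès, E. J. (2003). Ridgelets: estimating with ridge functions. *Ann. Statist. 31*, 1561–1599.

Carl, B. (1997). Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc. 29*, 452–458.

Comminges, L., O. Collier, M. Ndaoud, and A. B. Tsybakov (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist. 49*, 1347–1377.

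Döhler, S. and L. Rüschendorf (2003). Nonparametric estimation of regression functions in point process models. *Stat. Inference Stoch. Process. 6*, 291–307.

Donoho, D. L. and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist. 26*, 879–921.

Francisci, G. and A. N. Vidyashankar (2024). Functional limit laws for the intensity measure of point processes and applications. arXiv:2402.05087.

Han, Q. and J. A. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist. 47*, 2286–2319.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A 69*, 217–232.

Juditsky, A. and A. Nemirovski (2020). On polyhedral estimation of signals via indirect observations. *Electron. J. Stat. 14*, 458–502.

Lugosi, G. and S. Mendelson (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math. 19*, 1145–1190.

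Reynaud-Bouret, P. (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields 126*, 103–153.

Siegel, J. W. and J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math. 24*, 481–537.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Waagepetersen, R. (2007). An estimating function approach to inference for inhomogeneous Neyman–Scott processes. *Biometrics 63*, 252–258.

Wasserman, L. and K. Roeder (2009). High-dimensional variable selection. *Ann. Statist. 37*, 2178–2201.

Yara, A. and Y. Terada (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
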